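\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Exponential Regression with $2n$ Neurons:\\
Anchored Gradient Descent Fits Every Dataset\\ from Almost Every Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Mahadevan and Song proved that gradient descent fits $n$ data points with a two-layer exponential network of width $\lambda^{-2}n^{2+o(1)}$, where $\lambda$ is the least eigenvalue of the neural tangent kernel. Like most convergence proofs at finite width, theirs keeps the weights close to a particular random initialization.

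We prove a convergence theorem without this restriction. Consider the network $\sum_{r=1}^m a_r\exp(\langle w_r,x\rangle)$ on any $n$ distinct unit vectors in any dimension, with any real labels. Train both layers by gradient descent, with a weak weight decay toward a random point (the anchor) whose strength vanishes with the residual. If $m\ge 2n$, then for all sufficiently small decay constants and step sizes, the iterates converge to zero loss from almost every start in any prescribed ball. For almost all labels the convergence is eventually linear. The width does not depend on $\lambda$, the size of the labels or the scale of the initialization, and it is optimal up to a constant factor. The proof also covers unnormalized exponential attention with $2n$ heads, and deep networks with an exponential output block, trained end to end.

On unit inputs an exponential neuron equals its own Laplacian. We use this identity to show that at every second-order stationary point, all but $n$ neurons are confined near their anchors, and that this forces the residual to be small.
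\end{abstract}

\section{Introduction}

Over-parameterized neural networks are trained to zero loss by first-order methods, although their objectives are not convex. The standard explanation is that a wide, suitably initialized network stays close to its linearization \cite{dzps19,als19,sy19,os20,mosw22}. Motivated by the exponential function inside attention, Gao, Mahadevan and Song \cite{gms23} carried out this analysis for the network
\begin{align}\label{eq:network}
F_i(\theta)=\sum_{r=1}^m a_r\exp(\langle w_r,x_i\rangle),\qquad i\in[n].
\end{align}
They obtained convergence at width $m=\Omega(\lambda^{-2}n^{2+o(1)}\log(n/\delta))$, where $\delta$ is the failure probability.

This explanation is local. It says nothing once the features have moved, which happens when the labels are large or the output scale is small \cite{cob19}. The width it asks for also tends to infinity when two inputs approach each other, since then $\lambda\to0$.

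A global explanation faces three obstacles. Spurious local minima exist at every width for essentially all smooth activations, including $\exp$ \cite{dls19}. Degenerate saddle points can attract gradient descent even when there are no spurious minima. Finally, the weights can diverge while the loss stays positive \cite{kk20,lss19}. We ask the following question.
\begin{center}
{\it Do $O(n)$ neurons suffice for a gradient method to fit every dataset from almost every start?}
\end{center}
We show that they do for the exponential activation on normalized inputs. The method is gradient descent with weight decay toward a random point $\bar\theta$, which we call the anchor. With $L(\theta)=\frac12\|F(\theta)-y\|_2^2$, the update is
\begin{align}\label{eq:update}
\theta(t+1)=\theta(t)-\eta\big(\nabla L(\theta(t))+\gamma_t\cdot(\theta(t)-\bar\theta)\big).
\end{align}
This form of decay is used in regularization toward the initialization \cite{hly20} and in anchored ensembles \cite{plb20}. To reach exactly zero loss we let it vanish with the residual:
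\begin{align}\label{eq:annealed}
\gamma_t=\beta\cdot\frac{\rho_t^{3/2}}{1+\rho_t^{1/2}},\qquad \rho_t=\|F(\theta(t))-y\|_2 .
\end{align}

\subsection{Our Results}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Let $\delta\in(0,1)$. Suppose that the following conditions hold.
\begin{itemize}
\item The inputs $x_1,\dots,x_n\in\R^d$ are distinct unit vectors, and $y\in\R^n$ is arbitrary.
\item The network \eqref{eq:network} has $m\ge2n$ neurons, and both layers are trained.
\item The pair $(\bar\theta,\theta(0))$ has a joint density.
\item We have $0<\beta\le\beta_0$, where $\beta_0>0$ depends only on the inputs, $m$, $\delta$ and the law of $\bar\theta$.
\item The step size $\eta>0$ is sufficiently small.
\end{itemize}
Then, with probability at least $1-\delta$, the iterates \eqref{eq:update}--\eqref{eq:annealed} converge to a point $\theta_*$ with
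\begin{align*}
F(\theta_*)=y .
\end{align*}
For almost every $y$, the residual eventually decreases at a linear rate.
\end{theorem}

There is no relation between $n$ and $d$, and no lower bound on the separation of the inputs. The anchor and the start may be independent Gaussians of any variances, or the start may be an arbitrarily small Gaussian perturbation of the anchor. The theorem also holds with a factor $1/\sqrt m$ or $1/m$ in front of \eqref{eq:network}. Boundedness of the iterates is part of the conclusion. We know of no earlier published theorem of this kind for a finite two-layer network on arbitrary distinct inputs.

The main step is a bound that holds for all loss functions at once.

\begin{theorem}[Stationary points, informal version of Theorem~\ref{thm:sosp}]\label{thm:sosp_informal}
Let the inputs be distinct unit vectors and let $m\ge2n$. For almost every $\bar\theta$ there is $R<\infty$ with the following property. For every $C^2$ function $\ell:\R^n\to\R$, every second-order stationary point $\theta$ of $\ell(F(\theta))+\frac12\|\theta-\bar\theta\|_2^2$ satisfies $\|\nabla\ell(F(\theta))\|_2\le R$.
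\end{theorem}

In particular, constant decay $\gamma_t=\beta$ leads to a residual of norm at most $\beta R$, however large the labels are. We prove both theorems for a class of models that also contains unnormalized exponential attention with $2n$ heads, and deep networks with an exponential output block of width $(d+2)n$ (Lemma~\ref{lem:examples}).

\paragraph{Tightness.}
No algorithm can fit all datasets with fewer than $n/3$ neurons, and Theorem~\ref{thm:sosp_informal} fails on every dataset when $m<n$. Unlike \cite{gms23}, we train the output layer and require $\|x_i\|_2=1$. Inputs in the unit ball, as in \cite{gms23}, are normalized by appending the coordinate $(1-\|x_i\|_2^2)^{1/2}$. Section~\ref{sec:lower} shows that convergence from almost every start fails at every width if the inputs are not normalized, if the output layer is frozen, or if the anchor is zero.

\paragraph{What is not proved.}
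The threshold $\beta_0$ is not explicit, and we do not bound the number of iterations before the linear phase. In this respect the kernel analyses give more, in the regime where they apply. The constant $\beta$ may be arbitrarily small, but the case $\beta=0$ remains open.

\section{Related Work}

\subsection{Training over-parameterized networks}

\paragraph{Convergence.}
Kernel analyses give widths polynomial in $n$ and in a conditioning parameter of the data \cite{dzps19,als19,sy19,os20,mosw22,gms23}. On random data, nearly $n$ parameters suffice for deep networks with a specially chosen initialization \cite{bam22}. Much smaller widths suffice when the inputs are linearly independent or nearly orthogonal \cite{c22,dpb25}, which requires $d\ge n$. Mean-field theory allows the features to move. The theorems of \cite{cb18,ppp26} concern infinite width and assume that the flow converges. Tsipory et al.\ \cite{tgh+26} show that the kernel of a wide network stays well conditioned under Langevin dynamics, and bound the expected loss at positive temperature.

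\paragraph{Landscape.}
Width $n$ removes spurious valleys \cite{vbb19} but not spurious local minima \cite{dls19}. Quadratic networks have benign landscapes \cite{sjl19,dl18}, but represent only quadratic functions. Adding one exponential neuron and a regularizer removes bad local minima \cite{lsls18}, possibly by moving them to infinity \cite{kk20}.

The closest result is due to Liang, Sun and Srikant \cite{lss19}. For $n+1$ squared-ReLU neurons and a cubic regularizer with generic coefficients, they show that the objective is coercive and that every local minimum classifies the data correctly. We take from them the plan of combining linear width with a generic coercive regularizer. Their descent directions are of third order, and the origin is a second-order stationary point of their objective, so their theorem does not give convergence of gradient descent.

\paragraph{Harmonic functions.}
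Panigrahy, Rahimi, Sachdeva and Zhang \cite{prsz18} use eigenfunctions of the Laplacian and Earnshaw's theorem to exclude local minima of a teacher--student population loss. The idea of obtaining instability from the trace of a Hessian is theirs in this context. We apply it to a finite sample with arbitrary labels, where the Gauss--Newton part of the Hessian must also be handled.

\subsection{Attention theory}

Convergence is known for wide shallow transformers \cite{wlcc23}, and for infinitely wide and deep ones whose initial risk is small \cite{bdfp26}. A conditional mean-field result for multi-head attention appears in \cite{ppp26}. Our theorem allows $2n$ heads and almost every start, but it applies to attention without the softmax denominator.

\paragraph{Roadmap.}
Section~\ref{sec:overview} describes the proof. Section~\ref{sec:prelim} collects the tools that we cite, and Section~\ref{sec:problem} defines the models and the algorithm. Section~\ref{sec:anchors} proves Theorem~\ref{thm:sosp_informal}, and Section~\ref{sec:convergence} proves Theorem~\ref{thm:informal}. Section~\ref{sec:lower} contains the lower bounds.

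\section{Technique Overview}\label{sec:overview}

Consider a second-order stationary point of $\ell(F(\theta))+\frac12\|\theta-\bar\theta\|_2^2$, and put $\xi=-\nabla\ell(F(\theta))$. Every neuron $z=(a,w)$ feels the same potential
\begin{align*}
V(a,w)=a\cdot h(w),\qquad h(w)=\sum_{i=1}^n\xi_i\exp(\langle w,x_i\rangle).
\end{align*}
The first-order condition says that $z-\nabla V(z)$ equals the anchor $\bar z$ of the neuron. We must bound $\xi$.

\paragraph{All but $n$ neurons are stable.}
Call a neuron stable if $\nabla^2V(z)\preceq I$. The Hessian of the objective is block diagonal up to a term of rank at most $n$, so at most $n$ neurons are unstable. A similar rank count is used for low-rank factorizations \cite{bvb16,dl18}. We need no information about the unstable neurons.

\paragraph{Bounding the stable neurons.}
Since the inputs are unit vectors, the Laplacian of $V$ is $V$ itself, and the first-order condition turns this into $a(a-\bar a)$. Stability bounds the Laplacian from above. It therefore bounds $a$, and then $h(w)$ and $w$. These bounds do not depend on $\xi$, which rules out bad stationary points near infinity.

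\paragraph{Bounding the volume of their anchors.}
The same expression $a(a-\bar a)$ is bounded from below. Hence the map $z\mapsto z-\nabla V(z)$ expands volume by a bounded factor on the stable set. This is the determinant argument behind the Alexandrov--Bakelman--Pucci estimate \cite{cc95}. When $\xi$ is large, $h$ is of moderate size only on a set of small volume. So only a small set of anchors admits a stable neuron.

\paragraph{Bounding the residual.}
The vector $\xi$ depends on the anchors, so a union bound is needed. A net of possible $\xi$ would grow with $\|\xi\|$ and with the conditioning of the data. We use the symmetrization argument of Vapnik and Chervonenkis \cite{vc71} instead. Vectors of a given norm have $n-1$ degrees of freedom, so by o-minimality the corresponding sets of anchors cut out only $O(N^{n-1})$ subsets of any $N$ points. It follows that $n$ random anchors are unlikely to lie in a single small set. The $n$ unstable neurons and these $n$ anchors account for the width $2n$.

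\paragraph{Convergence.}
The update \eqref{eq:update} is a gradient step, of varying length, on a coercive objective of the above form. The standard arguments of \cite{ama05,lsjr16} then give convergence to a second-order stationary point or to a point of zero loss. Under the schedule \eqref{eq:annealed}, every nonzero residual has $\|\xi\|_2>1/\beta$, so only zero loss is possible when $\beta$ is small.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:facts} lists elementary facts. Sections~\ref{sec:ominimal} and~\ref{sec:dynamics} state the published results that we use.

\subsection{Notations}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The closed Euclidean ball of radius $M$ about the origin is $\B_M$, in the dimension given by the context. The Jacobian of $f$ is $\D f$, and $\Delta_w$ is the Laplacian in $w$. The symbol $\vol$ and the words ``null'' and ``almost every'' refer to Lebesgue measure. Analytic means real analytic.

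A point with $\nabla G=0$ is a \emph{second-order stationary point} of $G$ if $\nabla^2G\succeq0$ there, and a \emph{strict saddle} otherwise.

\subsection{Basic facts}\label{sec:facts}

\begin{fact}\label{fac:basic}
The following statements hold.
\begin{itemize}
\item Part 1. For distinct $x_1,\dots,x_n\in\R^d$, the functions $w\mapsto\exp(\langle w,x_i\rangle)$ are linearly independent. If $d=1$, a nontrivial linear combination has at most $n-1$ real zeros, counted with multiplicity.
\item Part 2. The zero set of an analytic function on $\R^d$ that is not identically zero is null.
\item Part 3 (area formula). If $f:\R^d\to\R^d$ is $C^1$ and $E$ is compact, then $\vol(f(E))\le\int_E|\det\D f|$.
\item Part 4 (Sard). If $f:\R^d\to\R^n$ is smooth, then almost every $y$ is a regular value, meaning that $\D f$ has rank $n$ at every point of $f^{-1}(y)$.
\end{itemize}
\end{fact}

\subsection{Tools from o-minimal geometry}\label{sec:ominimal}

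A set is \emph{definable} if it is definable in the structure $\R_{\mathrm{an}}$. This means that it is described by a first-order formula over the reals built from polynomials, inequalities and restrictions of analytic functions to compact boxes. A function is definable if its graph is.

\begin{lemma}[O-minimality, see \cite{dm96}]\label{lem:ominimal}
Definable sets are Borel. A definable subset of $\R$ is a finite union of points and intervals.
\end{lemma}

The next bound is due to Karpinski--Macintyre, Wilkie, and Johnson--Laskowski.

\begin{lemma}[Shatter function, see {\cite[Theorem 1.1]{adh+16}}]\label{lem:shatter}
Let $Z\subset\R^{j}\times\R^{l}$ be definable, and put $Z_b=\{x:(x,b)\in Z\}$. There is a constant $C$ such that for every $N\ge1$ and every $N$-element set $P\subset\R^j$,
\begin{align*}
|\{P\cap Z_b: b\in\R^l\}|\le CN^{l}.
\end{align*}
\end{lemma}

\begin{lemma}[{\L}ojasiewicz inequality on open sets, see \cite{k98}]\label{lem:loj}
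Let $O$ be a bounded open set, and let $f:O\to(0,\infty)$ be $C^1$ and definable. There are $c,\epsilon>0$ and $\alpha\in[0,1)$ such that $\|\nabla f(x)\|_2\ge cf(x)^\alpha$ whenever $f(x)<\epsilon$.
\end{lemma}

\subsection{A tool from dynamical systems}\label{sec:dynamics}

\begin{lemma}[Center-stable manifold, {\cite[Theorem III.7]{s87}}]\label{lem:center}
Let $T$ be a smooth local diffeomorphism near a fixed point $x$, and suppose that $\D T(x)$ has an eigenvalue of modulus greater than $1$. Then $x$ has an open neighborhood $O$ such that the points whose forward orbits stay in $O$ lie in a $C^1$ submanifold of positive codimension. In particular, they form a null set.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}

We isolate the two properties of \eqref{eq:network} that the proof uses. For the two-layer network, take $k=1$ and $p=q=0$ below, and ignore $u$ and $\omega$.

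\begin{definition}[Exponential model]\label{def:model}
Let $\Omega\subset\R^q$ be compact and semialgebraic. Let $\psi:\R^p\to\R^q$ be analytic with values in $\Omega$, and let $\Phi:\R^d\times\R^q\to\R^{n\times k}$ be analytic. Suppose that for every $\omega\in\Omega$:
\begin{itemize}
\item {\bf Laplacian Condition.} $\Delta_w\Phi(w,\omega)=\Phi(w,\omega)$ entrywise.
\item {\bf Independence Condition.} For every $\xi\in\R^n\setminus\{0\}$, the map $w\mapsto\Phi(w,\omega)^\top\xi$ is not identically zero.
\end{itemize}
The \emph{exponential model} of width $m$ has parameters $\theta=(z_1,\dots,z_m,u)$, with neurons $z_r=(a_r,w_r)\in\R^{k}\times\R^d$ and $u\in\R^p$. Its output is
\begin{align*}
F(\theta):=\sum_{r=1}^m\Phi(w_r,\psi(u))\,a_r\in\R^n .
\end{align*}
\end{definition}

Both conditions are preserved when $\Phi$ is multiplied by a nonzero constant. Our theorems need $m\ge2n+q$.

\begin{lemma}[Examples]\label{lem:examples}
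The following are exponential models.
\begin{itemize}
\item Part 1 (two layers, $q=0$). The network \eqref{eq:network} on distinct unit vectors.
\item Part 2 (attention, $q=0$). The model
\begin{align*}
F_i=\sum_{r=1}^m\sum_{j}\langle a_r,\kappa_{i,j}\rangle\exp(\kappa_{i,j}^\top W_r x_i),
\end{align*}
where the queries $x_i$ are pairwise non-parallel unit vectors and each context $(\kappa_{i,j})_j$ is a nonempty finite list of unit vectors.
\item Part 3 (deep networks, $q=nd$). The model $F_i=\sum_{r=1}^m a_r\exp(\langle w_r,\psi_i(u)\rangle)$, where the features $\psi_i(u)\in\R^d$ are unit vectors that are analytic in $u$ and satisfy $c_0:=\inf_u\min_{i\ne j}\|\psi_i(u)-\psi_j(u)\|_2>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Part 1 follows from $\Delta_w\exp(\langle w,x\rangle)=\|x\|_2^2\exp(\langle w,x\rangle)$ and Part 1 of Fact~\ref{fac:basic}. Part 3 follows in the same way, with $\Omega$ the set of $n$-tuples of unit vectors at pairwise distance at least $c_0$.

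For Part 2, regard $W$ as the vector $w$. Row $i$ of $\Phi$ is $\sum_j\exp(\langle W,\kappa_{i,j}x_i^\top\rangle)\kappa_{i,j}^\top$. The Laplacian Condition holds because $\|\kappa_{i,j}x_i^\top\|_F=1$. The equality $\kappa_{i,j}x_i^\top=\kappa_{i',j'}x_{i'}^\top$ forces $i=i'$ and $\kappa_{i,j}=\kappa_{i,j'}$. Hence the coefficient of $\exp(\langle W,\kappa_{i,1}x_i^\top\rangle)$ in $\Phi^\top\xi$ is a positive multiple of $\xi_i\kappa_{i,1}$. Part 1 of Fact~\ref{fac:basic} gives the Independence Condition.
\end{proof}

A skip connection provides the separation required in Part 3. Let $f_u$ be any network that is analytic in its weights $u$, for example one built from $\tanh$, GELU and softmax attention layers. For distinct unit vectors $x_i$, one can take
\begin{align*}
\psi_i(u)=\frac1{\sqrt2}\Big(x_i,\ \frac{(f_u(x_i),1)}{\|(f_u(x_i),1)\|_2}\Big).
\end{align*}

\begin{definition}[Anchored gradient descent]\label{def:gd}
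Fix labels $y\in\R^n$, an anchor $\bar\theta=(\bar z_1,\dots,\bar z_m,\bar u)$ and $\beta>0$. Put $\rho(\theta):=\|F(\theta)-y\|_2$ and $L:=\rho^2/2$. The \emph{constant schedule} is $\gamma:=\beta$, and the \emph{annealed schedule} is $\gamma:=\beta\rho^{3/2}/(1+\rho^{1/2})$. We define
\begin{align*}
v(\theta):=\nabla L(\theta)+\gamma(\theta)(\theta-\bar\theta),\qquad T(\theta):=\theta-\eta v(\theta),\qquad\theta(t+1):=T(\theta(t)).
\end{align*}
\end{definition}

The function $\rho^{3/2}/(1+\rho^{1/2})$ is $C^1$ on $[0,\infty)$ with derivative $0$ at $0$. So $v$ is $C^1$ for both schedules.

\begin{definition}[Lyapunov function]\label{def:G}
For the constant schedule, let $\Psi(L):=L/\beta$ and let $U$ be the whole parameter space. For the annealed schedule, let $\Psi(L):=((2L)^{1/2}+2(2L)^{1/4})/\beta$ and $U:=\{\theta:L(\theta)>0\}$. We define
\begin{align*}
G(\theta):=\Psi(L(\theta))+\tfrac12\|\theta-\bar\theta\|_2^2 .
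\end{align*}
\end{definition}

In both cases $\Psi$ is nonnegative, strictly increasing and concave on $[0,\infty)$. On $U$ the function $G$ is analytic, and
\begin{align}\label{eq:v_grad}
\Psi'(L)=1/\gamma,\qquad v=\gamma\nabla G .
\end{align}
Every point outside $U$ has zero loss and is fixed by $T$.

\section{Anchors and Stable Neurons}\label{sec:anchors}

Fix an exponential model. Section~\ref{sec:confine} bounds a single stable neuron, and Section~\ref{sec:volume} bounds the volume of the anchors that admit one. Section~\ref{sec:many} treats many anchors at once. Section~\ref{sec:sosp} applies the result to stationary points.

\subsection{Bounding a stable neuron}\label{sec:confine}

\begin{definition}[Stable response]\label{def:stable}
For $\xi\in\R^n$ and $\omega\in\Omega$, let
\begin{align*}
h_{\xi,\omega}(w):=\Phi(w,\omega)^\top\xi\in\R^k,\qquad V_{\xi,\omega}(a,w):=\langle a,h_{\xi,\omega}(w)\rangle .
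\end{align*}
A point $z\in\R^{k+d}$ is a \emph{stable response} of $\bar z\in\R^{k+d}$ to $(\xi,\omega)$ if
\begin{align*}
z-\nabla V_{\xi,\omega}(z)=\bar z\qquad\text{and}\qquad\nabla^2V_{\xi,\omega}(z)\preceq I .
\end{align*}
\end{definition}

We drop the subscripts when $(\xi,\omega)$ is fixed.

\begin{lemma}[Confinement]\label{lem:confine}
Suppose that the following conditions hold.
\begin{itemize}
\item The point $z=(a,w)$ is a stable response of $\bar z=(\bar a,\bar w)$ to some $(\xi,\omega)$.
\item We have $\|\bar a\|_2\le M$, and $S:=M+\sqrt d$.
\end{itemize}
Then we have
\begin{itemize}
\item Part 1. $\|h(w)\|_2\le S$ and $\|z-\bar z\|_2\le2S^2$.
\item Part 2. $0\le\det(I-\nabla^2V(z))\le\exp(M^2/4)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $P=\D h(w)\in\R^{k\times d}$. The equation $z-\nabla V(z)=\bar z$ reads
\begin{align}\label{eq:first_order}
a-\bar a=h(w),\qquad w-\bar w=P^\top a .
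\end{align}
Therefore
\begin{align}\label{eq:trace}
\Delta_wV(z)=\langle a,h(w)\rangle=\langle a,a-\bar a\rangle=\|a-\bar a/2\|_2^2-\|\bar a\|_2^2/4,
\end{align}
where the first step is the Laplacian Condition, the second step uses Eq.~\eqref{eq:first_order}, and the last step completes the square.

{\bf Proof of Part 1.} Stability says that
\begin{align*}
I-\nabla^2V(z)=\begin{pmatrix}I_k&-P\\-P^\top&I_d-\nabla_w^2V(z)\end{pmatrix}\succeq0 .
\end{align*}
Hence the Schur complement $I_d-\nabla_w^2V(z)-P^\top P$ is positive semidefinite. Taking its trace and using Eq.~\eqref{eq:trace} gives
\begin{align*}
\|a-\bar a/2\|_2^2+\|P\|_F^2\le d+M^2/4\le(\sqrt d+M/2)^2 .
\end{align*}
So $\|a\|_2$, $\|a-\bar a\|_2$ and $\|P\|_F$ are all at most $S$. By Eq.~\eqref{eq:first_order}, $\|h(w)\|_2\le S$ and $\|w-\bar w\|_2\le S^2$. Since $S\ge1$, we get $\|z-\bar z\|_2\le S+S^2\le2S^2$.

{\bf Proof of Part 2.} Let $\mu_j\le1$ be the eigenvalues of $\nabla^2V(z)$. Since $V$ is linear in $a$, their sum is $\Delta_wV(z)$. Thus
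\begin{align*}
0\le\prod_j(1-\mu_j)\le\exp(-\Delta_wV(z))\le\exp(M^2/4),
\end{align*}
where the first two steps use $0\le1-\mu_j\le\exp(-\mu_j)$, and the last step uses Eq.~\eqref{eq:trace}.
\end{proof}

\subsection{Bounding the volume of anchors}\label{sec:volume}

\begin{definition}\label{def:A}
Let $A_M(\xi,\omega)$ be the set of $\bar z\in\B_M$ that have a stable response to $(\xi,\omega)$.
\end{definition}

\begin{lemma}\label{lem:volume}
For every fixed $M>0$, we have
\begin{itemize}
\item Part 1. The set $\{(\bar z,\xi,\omega):\omega\in\Omega,\ \bar z\in A_M(\xi,\omega)\}$ is definable.
\item Part 2. $\sup\{\vol(A_M(\xi,\omega)):\|\xi\|_\infty=\tau,\ \omega\in\Omega\}\to0$ as $\tau\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $S=M+\sqrt d$ and $M'=M+2S^2$. By Lemma~\ref{lem:confine}, all stable responses of points of $\B_M$ lie in $\B_{M'}$. So $A_M(\xi,\omega)$ is the image, under $z\mapsto z-\nabla V(z)$, of the compact set
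\begin{align*}
E=\{z\in\B_{M'}:\ \nabla^2V(z)\preceq I,\ \|z-\nabla V(z)\|_2\le M\}.
\end{align*}

{\bf Proof of Part 1.} The entries of $\nabla V$ and $\nabla^2V$ are linear in $\xi$, with coefficients analytic in $(z,\omega)$. The description above evaluates these coefficients only on the compact set $\B_{M'}\times\Omega$. It is therefore a formula of $\R_{\mathrm{an}}$.

{\bf Proof of Part 2.} We have
\begin{align}\label{eq:abp}
\vol(A_M(\xi,\omega))
\le\int_E|\det(I-\nabla^2V)|
\le e^{M^2/4}\vol\{(a,w)\in\B_{M'}:\|h_{\xi,\omega}(w)\|_2\le S\},
\end{align}
where the first step is the area formula, and the second step uses both parts of Lemma~\ref{lem:confine}.

Suppose that the claim fails. Then there are $(\xi_j,\omega_j)$ with $\tau_j=\|\xi_j\|_\infty\to\infty$ for which the right side of Eq.~\eqref{eq:abp} is bounded away from zero. Passing to a subsequence, we may assume that $\xi_j/\tau_j\to\zeta\ne0$ and $\omega_j\to\omega\in\Omega$. By the Independence Condition and Part 2 of Fact~\ref{fac:basic}, $h_{\zeta,\omega}(w)\ne0$ for almost every $w$. For each such $w$,
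\begin{align*}
\|h_{\xi_j,\omega_j}(w)\|_2=\tau_j\|h_{\xi_j/\tau_j,\omega_j}(w)\|_2\to\infty .
\end{align*}
By dominated convergence the right side of Eq.~\eqref{eq:abp} tends to zero, a contradiction.
\end{proof}

\subsection{Many anchors at once}\label{sec:many}

\begin{lemma}\label{lem:generic}
Let $s=n+q$. For almost every $(\bar z_1,\dots,\bar z_s)\in(\R^{k+d})^s$, the following set is bounded:
\begin{align*}
\Xi:=\{\xi\in\R^n:\ \text{for some }\omega\in\Omega,\text{ each of }\bar z_1,\dots,\bar z_s\text{ has a stable response to }(\xi,\omega)\}.
\end{align*}
\end{lemma}

\begin{proof}
It suffices to treat tuples in $(\B_M)^s$ for each positive integer $M$. Let $\mu$ be the uniform probability measure on $\B_M$. For $\tau>0$ put
\begin{align*}
\mathcal A_\tau:=\{A_M(\xi,\omega):\|\xi\|_\infty=\tau,\ \omega\in\Omega\},\qquad\epsilon_\tau:=\sup_{A\in\mathcal A_\tau}\mu(A).
\end{align*}
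Lemma~\ref{lem:volume} gives $\epsilon_\tau\to0$. Call a tuple \emph{$\tau$-covered} if one member of $\mathcal A_\tau$ contains all of its entries, and let $\pi_\tau$ be the $\mu^{\otimes s}$-measure of the $\tau$-covered tuples. All events in this proof are Borel, by Part 1 of Lemma~\ref{lem:volume} and Lemma~\ref{lem:ominimal}.

{\bf Step 1: counting subsets.} Write $\xi=\tau\zeta$, where $\zeta$ lies on one of the $2n$ facets of the cube $[-1,1]^n$. On a fixed facet, $(\zeta,\omega)$ is given by $n-1+q=s-1$ real coordinates. Apply Lemma~\ref{lem:shatter} to the relation $\bar z\in A_M(\tau\zeta,\omega)$, with $x=(\bar z,\tau)$ and with $b$ these $s-1$ coordinates. Summing over the facets, we find that $\mathcal A_\tau$ cuts out at most $CN^{s-1}$ subsets of any $N$ points of $\B_M$. The constant $C$ does not depend on $\tau$, because $\tau$ is part of $x$.

{\bf Step 2: symmetrization.} Let $N\ge s$, and let $Z_1,\dots,Z_N$ be independent with law $\mu$. For $I\subset[N]$ with $|I|=s$, let $\mathcal E_I$ be the event that $\{j:Z_j\in A\}=I$ for some $A\in\mathcal A_\tau$.

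Condition on a $\tau$-covered tuple $(Z_1,\dots,Z_s)$ and fix a set $A$ that covers it. The other $N-s$ points all avoid $A$ with probability at least $(1-\epsilon_\tau)^{N-s}$. Therefore
\begin{align*}
\binom Ns\pi_\tau(1-\epsilon_\tau)^{N-s}\le\binom Ns\Pr[\mathcal E_{[s]}]=\sum_{|I|=s}\Pr[\mathcal E_I]\le CN^{s-1},
\end{align*}
where the first step is Fubini's theorem, the second step uses exchangeability, and the last step uses Step 1. Letting $\tau\to\infty$ with $N$ fixed gives $\limsup_\tau\pi_\tau\le CN^{s-1}/\binom Ns$. Letting $N\to\infty$ then gives $\pi_\tau\to0$.

{\bf Step 3: all large norms.} For a fixed tuple, the set of $\tau$ for which it is $\tau$-covered is definable. If $\Xi$ is unbounded, this set is unbounded, so by Lemma~\ref{lem:ominimal} it contains a half-line. The tuple is then $j$-covered for all large integers $j$. By Fatou's lemma, such tuples have measure at most $\liminf_j\pi_j=0$.
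\end{proof}

\subsection{Second-order stationary points}\label{sec:sosp}

\begin{definition}\label{def:R}
For an anchor $\bar\theta$, let $R(\bar\theta)$ be the supremum of $\|\xi\|_2$ over all $(\xi,\omega)\in\R^n\times\Omega$ to which at least $n+q$ of $\bar z_1,\dots,\bar z_m$ have a stable response.
\end{definition}

By Part 1 of Lemma~\ref{lem:volume}, each set $\{R>\tau\}$ meets each ball in a definable set. So $R$ is a Borel function.

\begin{theorem}[Formal version of Theorem~\ref{thm:sosp_informal}]\label{thm:sosp}
Let $F$ be an exponential model with $m\ge2n+q$. Then $R(\bar\theta)<\infty$ for almost every $\bar\theta$. Suppose further that
\begin{itemize}
\item $\ell$ is a real function that is $C^2$ near $F(\theta)$, and
\item $\theta$ is a second-order stationary point of $\ell(F(\cdot))+\frac12\|\cdot-\bar\theta\|_2^2$.
\end{itemize}
Then we have
\begin{itemize}
\item Part 1. $\|\nabla\ell(F(\theta))\|_2\le R(\bar\theta)$.
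\item Part 2. $\|z_r-\bar z_r\|_2\le2(\|\bar a_r\|_2+\sqrt d)^2$ for all but at most $n$ indices $r$.
\end{itemize}
\end{theorem}

\begin{proof}
Finiteness follows by applying Lemma~\ref{lem:generic} to each of the finitely many sets of $n+q$ neurons.

Put $\xi=-\nabla\ell(F(\theta))$, $\omega=\psi(u)$ and $V=V_{\xi,\omega}$. The gradient of the objective in $z_r$ is $z_r-\bar z_r-\nabla V(z_r)$, and it vanishes. Let $J$ be the Jacobian of $F$ in $(z_1,\dots,z_m)$. The Hessian of the objective in these variables is
\begin{align*}
Q+J^\top\nabla^2\ell(F(\theta))J,\qquad Q:=\diag\big(I-\nabla^2V(z_1),\dots,I-\nabla^2V(z_m)\big).
\end{align*}
It is positive semidefinite, being a principal submatrix of the full Hessian.

Suppose that $n+1$ blocks of $Q$ have a negative eigenvalue. Then $Q$ is negative definite on a subspace of dimension $n+1$. Since $J$ has $n$ rows, this subspace contains a nonzero vector of $\ker J$. The Hessian form is negative on that vector, a contradiction.

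Hence $z_r$ is a stable response of $\bar z_r$ to $(\xi,\omega)$ for at least $m-n\ge n+q$ indices $r$. Part 1 follows from Definition~\ref{def:R}, and Part 2 from Lemma~\ref{lem:confine}.
\end{proof}

\section{Convergence}\label{sec:convergence}

Section~\ref{sec:main} states the main theorem and derives it from four lemmas, which are proved in Sections~\ref{sec:descent}--\ref{sec:rate}. These lemmas hold for both schedules, unless stated otherwise, and use only that $F$ is analytic.

\subsection{Main Result}\label{sec:main}

\begin{definition}[Step size]\label{def:eta}
Given $F$, $y$, $\beta$, a schedule and $B>0$, put
\begin{align*}
G_0:=\max_{\theta\in\B_B}\Psi(L(\theta))+2B^2,\qquad K:=\B_{B+\sqrt{2G_0}+1}.
\end{align*}
Let $\Lambda\ge1$ bound $\|v\|_2$, $\|\D v\|$, $\|\nabla^2L\|$, $\gamma$ and $\|\D F\|^2$ over all $\theta\in K$ and $\bar\theta\in\B_B$. We define $\eta_0:=1/(2\Lambda)$.
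\end{definition}

Throughout this section, $\bar\theta\in\B_B$ and $0<\eta\le\eta_0$. The sublevel set $K_0:=\{G\le G_0\}$ contains $\B_B$, and every point within distance $1$ of $K_0$ lies in $K$.

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Suppose that the following conditions hold.
\begin{itemize}
\item $F$ is an exponential model with $m\ge2n+q$.
\item $R(\bar\theta)<\infty$, which is true for almost every anchor.
\item $y\in\R^n$, $\beta>0$ and $B>\|\bar\theta\|_2$ are arbitrary, and $0<\eta\le\eta_0$.
\end{itemize}
Then for almost every $\theta(0)\in\B_B$, the iterates converge to a point $\theta_*$, and we have
\begin{itemize}
\item Part 1. With the constant schedule, $\|F(\theta_*)-y\|_2\le\beta R(\bar\theta)$.
\item Part 2. With the annealed schedule and $\beta R(\bar\theta)\le1$, $F(\theta_*)=y$.
\item Part 3. In Part 2, suppose that $y$ is a regular value of $F$, which is true for almost every $y$. Then $\lambda_*:=\lambda_{\min}(\D F(\theta_*)\D F(\theta_*)^\top)>0$, and for all large $t$,
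\begin{align*}
\|F(\theta(t+1))-y\|_2\le(1-\eta\lambda_*/2)\,\|F(\theta(t))-y\|_2 .
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, the iterates converge to a point with $v(\theta_*)=0$. If $\theta_*\notin U$, then $F(\theta_*)=y$. If $\theta_*\in U$, then $\nabla G(\theta_*)=0$ by Eq.~\eqref{eq:v_grad}. In this case, by Lemma~\ref{lem:saddle}, $\theta_*$ is a second-order stationary point of $G$ unless $\theta(0)$ lies in a null set. Theorem~\ref{thm:sosp} with $\ell(f)=\Psi(\frac12\|f-y\|_2^2)$ then gives
\begin{align}\label{eq:final}
\rho(\theta_*)/\gamma(\theta_*)=\|\nabla\ell(F(\theta_*))\|_2\le R(\bar\theta).
\end{align}
For the constant schedule this is Part 1.

For the annealed schedule, every point of $U$ has $\rho/\gamma=(1+\rho^{-1/2})/\beta>1/\beta\ge R(\bar\theta)$. This contradicts Eq.~\eqref{eq:final}, so $\theta_*\notin U$, which is Part 2. Part 3 follows from Part 4 of Fact~\ref{fac:basic} and Lemma~\ref{lem:rate}.
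\end{proof}

To deduce Theorem~\ref{thm:informal}, choose $\beta_0>0$ with $\Pr[R(\bar\theta)>1/\beta_0]\le\delta/2$. Choose $B$ so that $\bar\theta$ and $\theta(0)$ both have norm less than $B$ with probability at least $1-\delta/2$. The threshold $\eta_0$ does not depend on the anchor. Among the remaining pairs $(\bar\theta,\theta(0))$, those for which the conclusion fails form a Borel set with null sections. By Fubini's theorem this set has probability zero.

\subsection{Descent}\label{sec:descent}

\begin{lemma}\label{lem:descent}
For $\theta\in K_0\cap U$ and $\theta^+=T(\theta)$, we have
\begin{align*}
G(\theta)-G(\theta^+)\ge\tfrac12\|\nabla G(\theta)\|_2\cdot\|\theta^+-\theta\|_2 .
\end{align*}
In particular, $T(K_0)\subset K_0$.
\end{lemma}

\begin{proof}
Write $v=v(\theta)$ and $\gamma=\gamma(\theta)$. Since $\eta\|v\|_2\le1/2$, the segment from $\theta$ to $\theta^+$ lies in $K$. We have
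\begin{align*}
G(\theta^+)-G(\theta)
\le&~\frac{L(\theta^+)-L(\theta)}{\gamma}-\eta\langle v,\theta-\bar\theta\rangle+\frac{\eta^2}{2}\|v\|_2^2\\
\le&~\frac1\gamma\Big(-\eta+\frac{\eta^2(\Lambda+\gamma)}2\Big)\|v\|_2^2\\
\le&~-\frac{\eta}{2\gamma}\|v\|_2^2,
\end{align*}
where the first step uses the concavity of $\Psi$ and $\Psi'=1/\gamma$, the second step uses Taylor's theorem for $L$ and the definition of $v$, and the last step uses $\gamma\le\Lambda\le1/(2\eta)$. The inequality follows from $\nabla G=v/\gamma$ and $\theta^+-\theta=-\eta v$. Points outside $U$ are fixed, so $K_0$ is invariant.
\end{proof}

\subsection{Existence of the limit}\label{sec:limit}

\begin{lemma}\label{lem:limit}
For every $\theta(0)\in K_0$, the iterates converge to a point $\theta_*\in K_0$ with $v(\theta_*)=0$.
\end{lemma}

\begin{proof}
We follow \cite{ama05}. We may assume that no iterate is a fixed point. Then all iterates lie in $U$, and by Lemma~\ref{lem:descent} the values $G(\theta(t))$ decrease strictly to a limit $G_*$.

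The function $f=G-G_*$ is positive, $C^1$ and definable on the bounded open set $\{\theta\in U\cap\operatorname{int}K:G(\theta)>G_*\}$, which contains the iterates. Put $f_t=f(\theta(t))$, and take $c,\alpha$ from Lemma~\ref{lem:loj}. For all large $t$,
\begin{align*}
f_t^{1-\alpha}-f_{t+1}^{1-\alpha}\ge(1-\alpha)f_t^{-\alpha}(f_t-f_{t+1})\ge\frac{c(1-\alpha)}2\|\theta(t+1)-\theta(t)\|_2,
\end{align*}
where the first step uses concavity, and the second step uses Lemmas~\ref{lem:descent} and~\ref{lem:loj}. The left side is summable, so the iterates converge. By continuity the limit is a fixed point of $T$.
\end{proof}

\subsection{Avoiding strict saddles}\label{sec:saddle}

\begin{lemma}\label{lem:saddle}
The set of $\theta(0)\in K_0$ whose iterates converge to a strict saddle of $G$ in $U$ is null.
\end{lemma}

\begin{proof}
We follow \cite{lsjr16,pp17}. On the convex set $K$ we have $\|\D T-I\|\le1/2$, so
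\begin{align}\label{eq:bilip}
\|T(\theta)-T(\theta')\|_2\ge\tfrac12\|\theta-\theta'\|_2\qquad\text{for all }\theta,\theta'\in K .
\end{align}
Near a strict saddle in $K_0\cap U$, the map $T$ is a smooth local diffeomorphism. At the saddle, $\D T=I-\eta\gamma\nabla^2G$ by Eq.~\eqref{eq:v_grad}, and this matrix has an eigenvalue greater than $1$. So Lemma~\ref{lem:center} assigns a neighborhood and a null set to each such saddle.

Countably many of these neighborhoods cover all the saddles. Let $Y$ be the union of the corresponding null sets. An orbit that converges to a strict saddle eventually stays in one of the chosen neighborhoods, so it meets $Y$. By Eq.~\eqref{eq:bilip} and the invariance of $K_0$, each set $\{\theta\in K_0:T^t(\theta)\in Y\}$ is a Lipschitz image of a subset of $Y$, and hence is null. Taking the union over $t$ completes the proof.
\end{proof}

\subsection{The linear rate}\label{sec:rate}

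\begin{lemma}\label{lem:rate}
Use the annealed schedule with $\theta(0)\in K_0$. Suppose that $\theta(t)\to\theta_*$, that $F(\theta_*)=y$, and that $\D F(\theta_*)$ has rank $n$. Then the conclusion of Part 3 of Theorem~\ref{thm:formal} holds.
\end{lemma}

\begin{proof}
Put $e_t=F(\theta(t))-y$ and $J_t=\D F(\theta(t))$. The iterates are bounded and $\gamma\le\beta\rho^{3/2}$, so $\theta(t+1)-\theta(t)=-\eta J_t^\top e_t+O(\|e_t\|_2^{3/2})$. Taylor's theorem gives
\begin{align*}
e_{t+1}=(I-\eta J_tJ_t^\top)e_t+O(\|e_t\|_2^{3/2}).
\end{align*}
Since $\eta\|J_t\|^2\le1/2$, we have $\|I-\eta J_tJ_t^\top\|\to1-\eta\lambda_*$, and $\lambda_*>0$ by the rank assumption. The claim follows from $e_t\to0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section concerns the two-layer network \eqref{eq:network}. Section~\ref{sec:lower_width} shows that linear width is necessary, and Section~\ref{sec:lower_traps} treats the other hypotheses.

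\subsection{The width}\label{sec:lower_width}

\begin{claim}\label{cla:width}
Let the inputs be distinct unit vectors.
\begin{itemize}
\item Part 1. If they lie in a two-dimensional subspace and $3m<n$, then for almost every $y$ the equation $F(\theta)=y$ has no solution.
\item Part 2. If $m<n$, then for almost every anchor, no finite $R$ has the property in Theorem~\ref{thm:sosp_informal}, even for quadratic $\ell$.
\end{itemize}
\end{claim}

\begin{proof}
{\bf Proof of Part 1.} The map $F$ factors through a smooth map on $\R^{3m}$, so its image is null.

{\bf Proof of Part 2.} By Parts 1 and 2 of Fact~\ref{fac:basic}, the matrix $E\in\R^{n\times m}$ with entries $\exp(\langle\bar w_r,x_i\rangle)$ has rank $m$ for almost every anchor. The solutions of $E^\top\xi=-(\bar a_1,\dots,\bar a_m)^\top$ then form an unbounded affine space. Fix a solution, and let $\ell(f)=\|f-\beta\xi\|_2^2/(2\beta)$.

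At the point with $a_r=0$ and $w_r=\bar w_r$ for all $r$, we have $\nabla\ell=-\xi$, and the gradient of the objective vanishes. The Hessian has diagonal blocks $I+E^\top E/\beta$ in the $a_r$ and $I$ in the $w_r$. Its off-diagonal block does not depend on $\beta$. So it is positive definite for small $\beta$.
\end{proof}

\subsection{Normalization, the output layer and the anchor}\label{sec:lower_traps}

Call a closed ball with center $\theta_*$ a \emph{trap} if $L>0$ on the ball and $G>G(\theta_*)$ on its boundary. By continuity, for some $\epsilon>0$ we have $G>G(\theta_*)+\epsilon$ on a shell around the boundary. When $\eta$ is small, no step jumps over this shell. By Lemma~\ref{lem:descent}, all starts near $\theta_*$ then stay in the ball, and their loss stays bounded away from zero.

\begin{lemma}\label{lem:trap}
Suppose that $\theta_*$ minimizes $L$ on a closed ball centered at $\theta_*$, that $L(\theta_*)>0$, and that every other minimizer in the ball is strictly farther from $\bar\theta$. Then the ball is a trap for all small $\beta$.
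\end{lemma}

\begin{proof}
At boundary points strictly farther from $\bar\theta$ than $\theta_*$ is, we have $G>G(\theta_*)$ for every $\beta$. The remaining boundary points form a compact set on which $L>L(\theta_*)$. Since $\beta\Psi$ is strictly increasing and independent of $\beta$, we have $G>G(\theta_*)$ there too when $\beta$ is small.
\end{proof}

\begin{claim}\label{cla:traps}
For every width $m$ and both schedules, there are distinct inputs and labels that have a trap for all small $\beta$ in each of the following cases.
\begin{itemize}
\item Part 1. The anchor is arbitrary, and the inputs satisfy only $\|x_i\|_2\le1$.
\item Part 2. The anchor is arbitrary, the inputs are unit vectors, and $a_r\in\{-1,+1\}$ is frozen.
\item Part 3. The anchor is $\bar\theta=0$ (ordinary weight decay), and the inputs are unit vectors.
\end{itemize}
\end{claim}

\begin{proof}
{\bf Proof of Part 1.} We adapt a construction of \cite{dls19}. Take the inputs $-1,0,1\in\R$ and the labels $y=A\mathbf 1+(-1,2,-1)$. Then
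\begin{align*}
L=3+2\sum_{r=1}^ma_r(\cosh w_r-1)+\tfrac12\|F-A\mathbf 1\|_2^2 .
\end{align*}
Where all $a_r$ are positive we have $L\ge3$, with equality exactly on the affine space $\{w_1=\dots=w_m=0,\ \sum_ra_r=A\}$. For large $A$, the point $\theta_*$ of this space nearest to $\bar\theta$ has all $a_r>0$. Apply Lemma~\ref{lem:trap}.

{\bf Proof of Part 2.} Choose distinct $c_1,\dots,c_6\in(-1,1)$. By Part 1 of Fact~\ref{fac:basic}, there is $f(x)=\sum_j\alpha_j\exp(c_jx)$ such that $(f,f',f'')$ equals $(2,0,1)$ at $x=1$ and $(-2,0,-1)$ at $x=-1$. Take the twelve inputs $(c_j,\pm(1-c_j^2)^{1/2})$, and let $\xi$ have the entry $\alpha_j/2$ at both inputs with index $j$.

The function $h(w)=\sum_i\xi_i\exp(\langle w,x_i\rangle)$ is even in its second coordinate, equals $f$ on the first axis, and satisfies $\Delta h=h$. So it has critical points at $(\pm1,0)$, with values $\pm2$ and Hessians $\pm I$. Let $\theta_*$ place neuron $r$ at $w_r^*=(-a_r,0)$, and let $y=F(\theta_*)+\tau\xi$ with $\tau>0$. Then
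\begin{align*}
L(\theta)-L(\theta_*)=-\tau\sum_{r=1}^ma_r\big(h(w_r)-h(w_r^*)\big)+\tfrac12\|F(\theta)-F(\theta_*)\|_2^2 .
\end{align*}
Thus $\theta_*$ is a strict local minimum with positive loss, and Lemma~\ref{lem:trap} applies. It is not a global minimum for large $\tau$, because moving one neuron to the other critical point changes $L$ by $-4\tau+O(1)$.

{\bf Proof of Part 3.} Give the inputs $(\pm1,0)$ the label $1$ and the inputs $(0,\pm1)$ the label $-1$. Near the origin,
\begin{align*}
L=2-2\sum_{r=1}^ma_r(\cosh w_{r,1}-\cosh w_{r,2})+\tfrac12\|F\|_2^2\ge2-O(\|\theta\|_2^3).
\end{align*}
Hence $G(\theta)\ge G(0)+\frac12\|\theta\|_2^2-O(\|\theta\|_2^3)$. For every $\beta$, a small ball about the origin is a trap.
\end{proof}

In Part 1, linear regression on any three distinct frozen neurons fits the labels exactly. So Theorem~\ref{thm:formal} is not a consequence of the expressive power of random features together with the decay. It depends on the Laplacian Condition.

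\end{document}
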